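# Competition between network slice tenants: a short proof of the equilibrium for homogeneous cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network slicing game of Guijarro, Vidal and Pla, two or more tenants with positive shares and a common service price distribute their shares among cells to attract subscribers. The main result on this game states that, if all cells have the same normalized capacity, weights proportional to the numbers of users form a Nash equilibrium. We give a short, self-contained proof that uses no derivatives. Gibbs' inequality, applied once to the users of a cell and once to its capacity, bounds the revenue from every deviation. The proof holds for every common normalized capacity and every user sensitivity, including the range that was originally validated numerically. Together with the first-order conditions, the same inequality shows that homogeneous cells admit no other pure equilibrium. For heterogeneous cells, it bounds the revenue that a tenant can gain by leaving the solution proposed by those authors.

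**Index terms:** Competition, Gibbs' inequality, logit model, Nash equilibrium, network slicing.

## I. Introduction

Network slicing lets several operators offer service over one physical network. Each operator, called a Network Slice Tenant (NST), holds a share of the network and splits it into weights, one per cell. An Infrastructure Provider (InP) then divides the capacity of every cell in proportion to these weights.

Guijarro, Vidal and Pla [1] studied this mechanism when users choose among the NSTs and may also decline to subscribe. They proposed that each NST split its share in proportion to the total number of subscribers in each cell. Their main result is that this *proposed solution* is an exact Nash equilibrium when the cells are *homogeneous*, that is, when they have the same normalized capacity.

The difficulty is that the number of subscribers is defined only implicitly. In [1] it is differentiated twice, and the Karush–Kuhn–Tucker (KKT) conditions are verified. Their sufficiency is obtained for subscription ratios close to one, and numerical experiments support the remaining cases.

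We compare the revenues before and after a deviation directly. For the model of [1], with at least two NSTs and positive shares, we contribute the following:

1. We prove that the proposed solution is a strict Nash equilibrium for homogeneous cells, whatever the subscription ratio. The proof needs only the inequalities of Gibbs and Bernoulli (Propositions 1–3).
2. We prove that homogeneous cells admit no other equilibrium in pure strategies (Proposition 4).
3. For arbitrary cells, we bound the gain from a unilateral deviation, and show that the proposed solution is exact if and only if the cells are homogeneous or the shares are equal (Proposition 5).

The first item is the simplified proof, and it does not depend on the other two.

Section II reviews earlier work and Section III recalls the model. Section IV states the key inequality and the equilibrium results, which Section V discusses. Section VI concludes. The Appendix contains every proof.

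## II. Related work

On the allocation side, the game uses the proportional-share rule, studied for computational resources in [2] and for network slicing in [3]. Recent uniqueness and convergence results for this rule, under conditions on the players' fairness parameters, appear in [4]. In these markets a player's utility is a given function of its own allocation. In [1], the revenue of an NST also depends on how the remaining capacity is divided among its rivals, because users react to every offer. That subscription model is tested in [5] against simulations with mobility and radio propagation.

On the competition side, proportional spending is a classical equilibrium of lottery Blotto games. Friedman [6] found it for two players, and Duffy and Matros [7] for any number of players. Anbarci, Cingiz and Ismail [8] treat dynamic contests with power success functions. When all users subscribe, the game of [1] is a Blotto game with a power success function, so that special case belongs to this literature. With a no-subscription option, the total prize in a cell depends on the weights, and these results no longer apply.

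The closest work is therefore [1], from which we take the model and the proposed solution. Our Proposition 1 is a reparametrization of its Propositions 1 and 4, and we prove it again. We know of no earlier proof of the equilibrium property that covers every common normalized capacity.

Our tools are standard. Gibbs' inequality is the nonnegativity of relative entropy [9]. Using it to compare a sum of powers with a single monomial is the basic device of geometric programming [10]. In the uniqueness proof we pair two sets of first-order conditions and add, in the manner of Rosen [11].

## III. Model

This section recalls the model of [1]. Table 1 collects the symbols. We omit the cell index $(j)$ when only one cell is involved.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $\mathcal B$ | Sets of NSTs and of cells |
| $s_i$, $\Pi_i$ | Share and revenue of NST $i$ |
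| $n^{(j)}$, $n$ | Users in cell $j$ and in the network |
| $c^{(j)}$, $\gamma^{(j)}$ | Capacity and normalized capacity of cell $j$ |
| $\omega_i^{(j)}$ | Weight of NST $i$ in cell $j$ |
| $x_i^{(j)}$, $q_i^{(j)}$ | Fractions of the capacity and of the users of cell $j$ obtained by NST $i$ |
| $\sigma^{(j)}$, $q_0^{(j)}$ | Fractions of the users of cell $j$ who do and do not subscribe |
| $\alpha$, $\beta$ | User sensitivity, and $\beta=\alpha/(1+\alpha)$ |

### A. System model

There are finitely many cells and $S\ge2$ NSTs, indexed by $\mathcal S=\{1,\dots,S\}$. Sums over $i$ or $t$ run over $\mathcal S$, and sums over $j$ or $k$ run over $\mathcal B$. Cell $j$ has capacity $c^{(j)}>0$ and $n^{(j)}>0$ users, and $n=\sum_j n^{(j)}$. The shares satisfy $s_i>0$ and $\sum_i s_i=1$.

NST $i$ chooses weights $\omega_i^{(j)}>0$ with $\sum_j\omega_i^{(j)}\le s_i$. In each cell it receives the fraction of the capacity

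$$
x_i=\frac{\omega_i}{\sum_t\omega_t}. \tag{1}
$$

### B. Economic model

Every NST charges the price $p>0$. If a fraction $q_i$ of the users of cell $j$ subscribe to NST $i$, each of them obtains the resources $r_i=x_ic^{(j)}/(q_in^{(j)})$. Users follow a logit model with sensitivity $\alpha>0$:

$$
q_i=\frac{r_i^\alpha}{\sum_t r_t^\alpha+\big(p\,r_0^{(j)}\big)^\alpha},
$$

where $r_0^{(j)}\ge0$ measures the value of not subscribing.

The *normalized capacity* is $\gamma^{(j)}=c^{(j)}/(n^{(j)}p\,r_0^{(j)})$. If $r_0^{(j)}=0$, we set $\gamma=\infty$ and $\gamma^{-\alpha}=0$. The logit equations then read

$$
q_i=\frac{(x_i/q_i)^\alpha}{\sum_t(x_t/q_t)^\alpha+\gamma^{-\alpha}},\qquad i\in\mathcal S. \tag{2}
$$

Write $\sigma=\sum_i q_i$ for the *subscription ratio*, $q_0=1-\sigma$, and $\beta=\alpha/(1+\alpha)$. A single scalar describes the solution of (2).

**Proposition 1.** *For any positive weights, (2) has exactly one positive solution. It is given by*

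$$
q_i=h\,x_i^\beta\quad(i\in\mathcal S),\qquad q_0=\gamma^{-\alpha}h^{1+\alpha}, \tag{3}
$$

*where $h$ is the unique positive root of*

$$
h\sum_t x_t^\beta+\gamma^{-\alpha}h^{1+\alpha}=1. \tag{4}
$$

We call the cells *homogeneous* if all $\gamma^{(j)}$ equal the same $\gamma\in(0,\infty]$. This covers both alternatives in [1, Proposition 6].

## IV. Game model and analysis

The NSTs choose their weights simultaneously, and NST $i$ earns

$$
\Pi_i=p\sum_j n^{(j)}q_i^{(j)}.
$$

As in [1], strategies are pure. A profile of weights is a *Nash equilibrium* if no NST can raise its revenue by changing only its own weights. It is *strict* if every such change lowers that revenue.

Our analysis uses the following coefficients, defined in each cell:

$$
e_i=\frac{q_i+(1+\alpha)q_0x_i}{1+\alpha q_0},\qquad \eta_i=\beta(1-e_i). \tag{5}
$$

The $e_i$ are positive and add up to one. Since $S\ge2$, both $e_i$ and $\eta_i$ lie in $(0,1)$.

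**Proposition 2.** *Fix $\gamma\in(0,\infty]$ and take two vectors of positive weights for a cell, the second marked by primes. Then*

$$
\sum_t e_t\log\frac{q_t'}{q_t}\le0. \tag{6}
$$

*In particular, if NST $i$ multiplies its weight by $\tau>0$ and the other weights stay fixed, then*

$$
q_i'\le q_i\,\tau^{\eta_i}\le q_i\big(1+\eta_i(\tau-1)\big), \tag{7}
$$

*and the last inequality is strict unless $\tau=1$.*

By (7), the revenue of a deviating NST is bounded by an affine function of its weights. With homogeneous cells and proportional weights, this function has the same slope in every cell, so moving weight between cells cannot help. This gives the main result.

**Proposition 3 (main result).** *If the cells are homogeneous, the weights*

$$
\omega_i^{(j)}=\frac{n^{(j)}}{n}\,s_i,\qquad i\in\mathcal S,\ j\in\mathcal B, \tag{8}
$$

*form a strict Nash equilibrium.*

Strictness means that each NST has a unique best response at (8). Applying (6) to two different cells shows that the equilibrium itself is unique.

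**Proposition 4.** *If the cells are homogeneous, (8) is the only Nash equilibrium in pure strategies.*

## V. Results and discussion

### A. Homogeneous cells

At the equilibrium, NST $i$ receives the fraction $s_i$ of the capacity of every cell. By (3), its fraction of the subscribers of every cell is

$$
\rho_i=\frac{s_i^\beta}{\sum_t s_t^\beta}.
$$

Both our proof and that of [1] begin by solving the logit equations. The argument of [1] continues with the first and second derivatives of the subscription ratio and of the fractions of subscribers, the Hessian of the revenue, the KKT multipliers, and a limit $\sigma\to1$ to determine the sign of the Hessian. Proposition 2 replaces all of these steps.

Because (7) holds for every $\tau>0$, no passage from local to global optimality is needed. This is why the condition on the subscription ratio disappears.

### B. Heterogeneous cells

For arbitrary cells, let $\sigma^{(j)}$ be the subscription ratio of cell $j$ when $x_i^{(j)}=s_i$ for all $i$. The proposed solution of [1] is

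$$
\omega_i^{(j)}=s_i\,\pi^{(j)},\qquad \pi^{(j)}=\frac{\sigma^{(j)}n^{(j)}}{\sum_k\sigma^{(k)}n^{(k)}}, \tag{9}
$$

which reduces to (8) for homogeneous cells. Define

$$
\theta^{(j)}=\frac{\sigma^{(j)}}{1+\alpha(1-\sigma^{(j)})},\qquad
\varepsilon_i=\beta\,|\rho_i-s_i|\,\Big(\max_j\theta^{(j)}-\min_j\theta^{(j)}\Big).
$$

**Proposition 5.** *Let the normalized capacities be arbitrary.*

1. *No unilateral deviation from (9) multiplies the revenue of the deviating NST $i$ by more than $1+\varepsilon_i$.*
2. *The weights (9) form a Nash equilibrium if and only if the cells are homogeneous or all shares are equal.*

The bound is the product of a factor that measures the inequality of the shares and one that measures the heterogeneity of the cells. It concerns the incentive to deviate. The experiments in [1] measure a different quantity, the distance to a numerically computed equilibrium, which we do not bound.

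## VI. Conclusions

Two applications of Gibbs' inequality control every unilateral deviation in the game of [1]. With at least two NSTs and positive shares, they lead to these conclusions:

- For homogeneous cells, the proposed solution is a strict Nash equilibrium at every normalized capacity and user sensitivity.
- For homogeneous cells, there is no other pure equilibrium.
- For heterogeneous cells, the proposed solution is exact precisely when the shares are equal, and the relative gain of NST $i$ from a deviation never exceeds $\varepsilon_i$.

## Appendix: Proofs

### A. Lemmas

**Lemma 1 (Gibbs).** *If two finite lists of positive numbers $(a_\ell)$ and $(a_\ell')$ have the same sum, then $\sum_\ell a_\ell\log(a_\ell'/a_\ell)\le0$.*

*Proof.* Since $\log u\le u-1$, the expression is at most $\sum_\ell(a_\ell'-a_\ell)=0$. ∎

**Lemma 2 (Bernoulli).** *If $0<\eta<1$ and $\tau>0$, then $\tau^\eta\le1+\eta(\tau-1)$, with equality only for $\tau=1$.*

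*Proof.* This is the inequality between the geometric and arithmetic means of $\tau$ and $1$, with weights $\eta$ and $1-\eta$. ∎

### B. Proof of Proposition 1

Given a positive solution of (2), write the common denominator as $h^{-(1+\alpha)}$. Then $q_i^{1+\alpha}=h^{1+\alpha}x_i^\alpha$, that is, $q_i=hx_i^\beta$.

For any vector of this form with $h>0$, we have $(x_i/q_i)^\alpha=q_i/h^{1+\alpha}$. The right side of (2) is then

$$
\frac{q_i}{\sum_tq_t+\gamma^{-\alpha}h^{1+\alpha}}.
$$

Hence such a vector solves (2) exactly when (4) holds, and (4) gives the formula for $q_0$. The left side of (4) is continuous and strictly increasing in $h$, from $0$ to $\infty$, so there is exactly one positive root. ∎

### C. Proof of Proposition 2

Put $y_t=q_t'/q_t$ and $z=h'/h$. By (3),

$$
y_t=z\,(x_t'/x_t)^\beta,\qquad q_0'=z^{1+\alpha}q_0. \tag{10}
$$

The user fractions $q_0,q_1,\dots,q_S$ add up to one for both weight vectors. Lemma 1 gives

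$$
\sum_t q_t\log y_t+(1+\alpha)\,q_0\log z\le0. \tag{11}
$$

(If $\gamma=\infty$, then $q_0=q_0'=0$ and this entry is left out of both lists.)

The capacity fractions $x_1,\dots,x_S$ also add up to one. Lemma 1, multiplied by $\beta$, gives

$$
\sum_t x_t\log y_t-\log z\le0. \tag{12}
$$

Add $(1+\alpha)q_0$ times (12) to (11). The terms in $\log z$ cancel, and division by $1+\alpha q_0$ yields (6).

If only NST $i$ changes its weight, by the factor $\tau$, then (1) and (10) give $y_t=y_i\tau^{-\beta}$ for $t\ne i$. So (6) becomes

$$
\log y_i-\beta(1-e_i)\log\tau\le0.
$$

This is the first inequality in (7). The second is Lemma 2. ∎

### D. Proof of Proposition 3

Under (8), $x_t^{(j)}=s_t$ for all $t$ and $j$. Since the cells have the same $\gamma$, Proposition 1 and (5) show that $q_i$ and $\eta_i$ do not depend on the cell. In particular, $\Pi_i=p\,n\,q_i$.

A deviation of NST $i$ multiplies its weights by factors $\tau_j>0$, not all equal to one. The share constraint reads $\sum_jn^{(j)}(\tau_j-1)\le0$. By (7), the new revenue satisfies

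$$
\Pi_i'<p\,q_i\sum_j n^{(j)}\big(1+\eta_i(\tau_j-1)\big)\le p\,n\,q_i=\Pi_i. \qquad ∎
$$

This completes the proof of the main result.

### E. Proof of Proposition 4

We first record a necessary condition that holds for arbitrary cells. The left side of (4) has a positive derivative in $h$. By the implicit function theorem, $h$ and the $q_i$ are therefore differentiable in the weights. The bound (7) is attained at $\tau=1$, so its outer members have the same derivative there. Thus

$$
\frac{\partial\Pi_i}{\partial\omega_i^{(j)}}=\frac{p\,n^{(j)}q_i^{(j)}\eta_i^{(j)}}{\omega_i^{(j)}}>0. \tag{13}
$$

At an equilibrium, NST $i$ uses its whole share, since otherwise it would gain by raising a weight. Moreover, (13) does not depend on $j$, since otherwise it would gain by moving a little weight between two cells.

Now take an equilibrium with homogeneous cells. Choose any two cells $j$ and $k$, and mark the quantities of cell $k$ by primes. Put

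$$
v_i=\omega_i^{(j)}/n^{(j)},\qquad v_i'=\omega_i^{(k)}/n^{(k)},\qquad y_i=q_i'/q_i.
$$

Equating (13) in the two cells gives

$$
\frac{v_i'}{v_i}=y_i\,\frac{1-e_i'}{1-e_i}. \tag{14}
$$

By (1) and (3), $v_i'/v_i=Ky_i^{1/\beta}$ for some $K>0$ that does not depend on $i$. Since $1/\beta=1+1/\alpha$, it follows that

$$
\log\frac{1-e_i'}{1-e_i}=\log K+\frac1\alpha\log y_i. \tag{15}
$$

The two cells have the same $\gamma$, so (6) applies in both directions:

$$
\sum_ie_i\log y_i\le0\le\sum_ie_i'\log y_i. \tag{16}
$$

Multiply (15) by $e_i'-e_i$ and sum over $i$. Using $\sum_i(e_i'-e_i)=0$ and (16), we obtain

$$
\sum_i(e_i'-e_i)\log\frac{1-e_i'}{1-e_i}=\frac1\alpha\sum_i(e_i'-e_i)\log y_i\ge0.
$$

Each term on the left is negative unless $e_i'=e_i$. Hence $e_i'=e_i$ for all $i$. By (15) the $y_i$ are all equal, and by (16) their common value is one. Then (14) gives $v_i'=v_i$.

Thus $\omega_i^{(j)}/n^{(j)}$ does not depend on $j$. Together with $\sum_j\omega_i^{(j)}=s_i$, this is (8). ∎

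### F. Proof of Proposition 5

Under (9), $x_i^{(j)}=s_i$ and $q_i^{(j)}=\sigma^{(j)}\rho_i$. So NST $i$ earns $\pi^{(j)}\Pi_i$ in cell $j$. By (5),

$$
e_i^{(j)}=s_i+\theta^{(j)}(\rho_i-s_i),
$$

and therefore $\max_j\eta_i^{(j)}-\min_j\eta_i^{(j)}=\varepsilon_i$.

A feasible deviation by factors $\tau_j>0$ satisfies $\sum_j\pi^{(j)}\tau_j\le1$. By (7),

$$
\frac{\Pi_i'}{\Pi_i}\le1+\sum_j\pi^{(j)}\eta_i^{(j)}\tau_j-\sum_j\pi^{(j)}\eta_i^{(j)}
\le1+\max_j\eta_i^{(j)}-\min_j\eta_i^{(j)}=1+\varepsilon_i.
$$

This proves the first part, and shows that (9) is an equilibrium if every $\varepsilon_i$ vanishes. Conversely, under (9) the derivative (13) equals $\Pi_i\eta_i^{(j)}/s_i$. At an equilibrium it does not depend on $j$, so every $\varepsilon_i$ vanishes.

Finally, all $\varepsilon_i$ vanish exactly when $\rho_i=s_i$ for all $i$, or $\theta^{(j)}$ does not depend on $j$. The first condition says that $s_i^{\beta-1}$ does not depend on $i$, that is, the shares are equal. For the second, $\theta$ increases strictly with $\sigma=h\sum_ts_t^\beta$, and by (4), $h$ increases strictly with $\gamma\in(0,\infty]$. So the second condition says that the cells are homogeneous. ∎

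## References

[1] L. Guijarro, J. R. Vidal, and V. Pla, "Competition between service providers with strategic resource allocation: application to network slicing," *IEEE Access*, 2021, doi:10.1109/ACCESS.2021.3078562; arXiv:1912.04764.

[2] M. Feldman, K. Lai, and L. Zhang, "The proportional-share allocation market for computational resources," *IEEE Trans. Parallel Distrib. Syst.*, vol. 20, no. 8, 2009.

[3] P. Caballero, A. Banchs, G. de Veciana, and X. Costa-Pérez, "Network slicing games: enabling customization in multi-tenant networks," in *Proc. IEEE INFOCOM*, 2017; arXiv:1612.08446.

[4] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[5] J.-R. Vidal, L. Guijarro, and V. Pla, "A user subscription model in mobile radio access networks with network slicing," arXiv:2601.10605.

[6] L. Friedman, "Game-theory models in the allocation of advertising expenditures," *Operations Research*, vol. 6, no. 5, pp. 699–709, 1958.

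[7] J. Duffy and A. Matros, "Stochastic asymmetric Blotto games: some new results," *Economics Letters*, vol. 134, pp. 4–8, 2015.

[8] N. Anbarci, K. Cingiz, and M. S. Ismail, "Proportional resource allocation in dynamic n-player Blotto games," *Mathematical Social Sciences*, vol. 125, pp. 94–100, 2023.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[10] R. J. Duffin, E. L. Peterson, and C. Zener, *Geometric Programming: Theory and Application*. Wiley, 1967.

[11] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.
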